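\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}

\title{STL-SGD Revisited: A One-Step Proof for Local SGD\\ with Stagewise Communication Period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen, Cheng, Liu and Xu proved that stagewise Local SGD (STL-SGD), run on $N$ clients for $T$ iterations, minimizes a strongly convex objective to accuracy $O(\frac1{NT})$. It communicates $O(N\log T)$ times when the clients have identical data distributions (IID), and $O(\sqrt{NT})$ times otherwise (Non-IID). Existing proofs of such results rest on a bound for the consensus error, the spread of the local models. We give a proof in which that bound is never established. The consensus error is added to the squared distance to the optimum, with a weight proportional to the number of steps left before the next communication. This potential obeys the usual one-step inequality of SGD, and the inequality telescopes. The argument uses one lemma, treats both kinds of data together, keeps the original algorithm and parameters, and improves the constants. The theorem under the Polyak-\L ojasiewicz condition follows as a corollary.
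\end{abstract}

\section{Introduction}
Suppose that $N$ clients cooperate to solve
\begin{equation}\label{problem}
\min_{x\in\R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x):=\E_{\xi\sim\mathcal D_i}f(x,\xi),
\end{equation}
where only client $i$ can sample from $\mathcal D_i$. In Local SGD \citep{mcmahan,stich}, every client runs SGD on its own objective, and the models are averaged once every $k$ steps. The STL-SGD algorithm of \citet{shen} restarts Local SGD in stages, halving the learning rate and lengthening the period each time. Their main result (their Theorem~2) is that this attains the rate $O(\frac1{NT})$ on strongly convex problems with few communications. Gradients need not be bounded, and the difference between clients is measured only at the optimum $x^*$.

This generality is what makes the proof laborious. The progress of the averaged model $\hat x$ depends on the consensus error $V$. That error is a sum over past local gradients, and those gradients are in turn bounded through past values of $V$ and of $f(\hat x)-f(x^*)$. The resulting circular system has to be summed over time and solved.

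We avoid the system by following the single quantity
\[
\Phi_m=\|\hat x-x^*\|^2+2m\eta L\,V ,
\]
where $\eta$ is the learning rate, $L$ is the smoothness constant, and $m$ counts the steps left before the next communication. Each step lowers $m$ by one and so releases $2\eta LV$. Half of this pays for evaluating the gradients away from $\hat x$, and the other half pays for a cross term in the growth of $V$. When $m$ reaches zero, averaging sets $V=0$, so $m$ can be reset to $k$ without changing the potential.

\medskip\noindent\textbf{Main Contributions.} Theorems~\ref{thm1}--\ref{thm3} below carry the same numbers as their counterparts in \citet{shen}.
\begin{itemize}
\item We prove a one-step inequality for $\Phi_m$ (Lemma~\ref{lem}). Its sum over time is the convergence theorem for Local SGD on convex problems.
\item A geometric sum then gives the main theorem, with the constant $9$ lowered to $4$. Appendices~\ref{appA} and~\ref{appB} contain the whole proof and rely on no outside result.
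\item We deduce the Polyak-\L ojasiewicz (PL) theorem from the convex one, without repeating the analysis.
\item The original statements assume convexity of $f$, while their proofs use convexity of each $f_i$. We show that the explicit bound is false without the latter, and that the rate $O(\frac1{NT})$ is still true (Proposition~\ref{prop}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Steps used in proofs that measure heterogeneity only at the optimum. The middle column refers to the convex Non-IID analyses of \citet{khaled} and \citet{qin}.}
\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
Step & Shen et al. & Khaled et al.; Qin et al. & Here\\
\midrule
One-step expansion of $\|\hat x-x^*\|^2$ & yes & yes & yes\\
Expansion of $V$ & whole round & whole round & one step\\
Gradients bounded by $V$ and the objective gap & yes & yes & no\\
Double sum over time & yes & yes & no\\
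Implicit inequality solved for $\sum_t V_t$ & yes & yes & no\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}
\paragraph{Local SGD.}
\citet{stich} analysed the averaged model as a perturbed SGD sequence, and we start from the same point. The consensus error has a short direct bound for IID data \citep{khaled}, and also when the local gradients are uniformly close \citep{woodworth}. Neither assumption is available in the main theorem. Heterogeneity at the optimum alone is handled by \citet{khaled}, \citet{koloskova} and \citet{qin}, each with a separate consensus estimate. Table~\ref{tab} compares the most direct of these proofs with ours. The recent analysis of \citet{patel26}, which gives finer rates under second-order similarity, also bounds the consensus error and closes a self-bounding recursion.

\paragraph{Stagewise Training.}
The passage from a convex bound to a strongly convex one by halving the learning rate is the restart argument of \citet{hazan}. Regularized stages under the PL condition appear in \citet{yuan}. \citet{shen} use both devices, and we claim neither. Other increasing periods are studied by \citet{qin} and by \citet{spiridonoff}, whose schedule removes the factor $\log T$ for IID data.

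\paragraph{Lyapunov Functions.}
Potentials that contain a consensus error are common in decentralized optimization. For instance, \citet{huang} use one when global averaging occurs at random times. Two works are closest to our choice of weight. \citet{reddi} analyse non-convex SVRG with a weight that falls to zero at the end of each epoch. \citet{alghunaim} uses a time-varying quadratic norm to obtain a one-step analysis of gradient tracking on changing networks. Our inequality~\eqref{three} is the three-point inequality used by \citet{scaffold}, with the gradient term of~\eqref{lower} retained. Retaining that term to absorb other errors is familiar from variance reduction \citep{saga}. What we add is the observation that this term and a linear weight together replace the consensus estimate for Local SGD.

\section{Preliminaries}
\subsection{Notations and Definitions}
Norms are Euclidean and logarithms have base $2$. For a tuple $\bx=(x^1,\dots,x^N)$ of vectors, put
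\[
\hat x=\frac1N\sum_i x^i,\qquad V(\bx)=\frac1N\sum_i\|x^i-\hat x\|^2\le\frac1N\sum_i\|x^i\|^2 .
\]
Let $x^*$ be the minimizer of \eqref{problem}, and write
\[
f^*=f(x^*),\qquad \zeta=\frac1N\sum_i\|\nabla f_i(x^*)\|^2 .
\]
If there are several minimizers, $\zeta$ denotes the supremum over them. In the IID case $f_i=f$ and $\zeta=0$. Proofs are collected in the appendix.

\begin{definition}
A function $\phi$ is \emph{$\rho$-weakly convex} if $\phi+\frac\rho2\|\cdot\|^2$ is convex. It is \emph{$\mu$-PL} if $\|\nabla\phi(x)\|^2\ge2\mu(\phi(x)-\min\phi)$ for all $x$.
\end{definition}

\subsection{Assumptions}
\begin{assumption}\label{a1}
Every gradient $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a2}
Samples are independent across clients and steps. For $\xi\sim\mathcal D_i$ and every $x$, the vector $\nabla f(x,\xi)$ has mean $\nabla f_i(x)$, and $\E\|\nabla f(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2$, where $\sigma>0$.
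\end{assumption}
\begin{assumption}\label{a3}
Every $f_i$ is convex (in Theorems~\ref{thm1} and~\ref{thm2}) or $\rho$-weakly convex (in Theorem~\ref{thm3}).
\end{assumption}
\begin{remark}
\citet{shen} state Assumption~\ref{a3} for $f$, but apply it to each $f_i$ in the proofs of their Lemmas~4 and~5. The two readings agree for IID data. Proposition~\ref{prop} covers the weaker reading for Non-IID data. No individual $f_i$ is required to be strongly convex.
\end{remark}

\subsection{Review: Local SGD}
The procedure Local-SGD$(f,x_0,\eta,T,k)$ starts from $x_0^i=x_0$ and, for $t=0,\dots,T-1$, sets
\[
y_t^i=x_t^i-\eta\nabla f(x_t^i,\xi_t^i),\qquad
x_{t+1}^i=\begin{cases}\hat y_t,&\text{if $k$ divides $t+1$},\\ y_t^i,&\text{otherwise}.\end{cases}
\]
It returns $\tilde x=\hat x_t$ for an independent, uniformly random $t\in\{0,\dots,T-1\}$. The period prescribed by \citet{shen} is
\[
\bar k(\eta,L)=\begin{cases}
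\min\Big\{\dfrac1{6\eta LN},\dfrac1{9\eta L}\Big\},&\text{IID case},\\[3mm]
\min\Big\{\dfrac{\sigma}{\sqrt{6\eta LN(\sigma^2+4\zeta)}},\dfrac1{9\eta L}\Big\},&\text{Non-IID case}.
\end{cases}
\]
Call $(\eta,k)$ \emph{$L$-admissible} if $\eta\le\frac1{6L}$ and $k$ is a positive integer with $k\le\max\{\bar k(\eta,L),1\}$. For integers $m\ge0$, put
\[
\varepsilon_m=\frac{\eta\sigma^2}{2N}+\eta^2L\,(m\sigma^2+6m^2\zeta).
\]

\begin{theorem}\label{thm1}
Under Assumptions~\ref{a1}--\ref{a3}, if $k\eta L\le\frac14$, then
\begin{equation}\label{convex}
\E f(\tilde x)-f^*\le\frac{\|x_0-x^*\|^2}{2\eta T}+\varepsilon_{k-1}.
\end{equation}
Every $L$-admissible pair meets this condition and has $\varepsilon_{k-1}\le\eta\sigma^2/N$.
\end{theorem}

\begin{remark}
The original theorem has $\frac34$ in place of $\frac12$ in the first term. Optimizing \eqref{convex} over $\eta\le\frac1{4kL}$ gives the convex rate of \citet{koloskova}, which \citet{patel24} showed to be tight.
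\end{remark}

\section{Local SGD with Stagewise Communication Period}
Given $x_1,\eta_1,T_1,k_1$, stage $s=1,\dots,S$ of STL-SGD uses
\[
\eta_s=2^{1-s}\eta_1,\qquad T_s=2^{s-1}T_1,\qquad
k_s=\begin{cases}2^{s-1}k_1,&\text{IID case},\\ 2^{(s-1)/2}k_1,&\text{Non-IID case},\end{cases}
\]
and the integer period $K_s=\max\{\lfloor k_s\rfloor,1\}$. Write $\Delta_s=\E f(x_s)-f^*$ for the error at the start of stage $s$, and $T=\sum_sT_s=(2^S-1)T_1$ for the total number of iterations.

\subsection{STL-SGD for Strongly Convex Problems}
The algorithm $\text{STL-SGD}^{sc}$ sets $x_{s+1}=\text{Local-SGD}(f,x_s,\eta_s,T_s,K_s)$.

\begin{theorem}[Main theorem]\label{thm2}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $f$ be $\mu$-strongly convex. Choose $\eta_1\le\frac1{6L}$, $\eta_1T_1=\frac6\mu$ and $k_1=\bar k(\eta_1,L)$. If $S\ge\log\frac{N\Delta_1}{\eta_1\sigma^2}+2$, then
\begin{equation}\label{main}
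\E f(x_{S+1})-f^*\le\frac{4\eta_1\sigma^2}{2^SN}=\frac{4\eta_1T_1\sigma^2}{N(T+T_1)}=O\Big(\frac1{NT}\Big).
\end{equation}
\end{theorem}

\begin{remark}[Communication complexity]\label{comm}
Since $K_s\ge k_s/2$, stage $s$ needs at most $2T_s/k_s+1$ rounds, including one to form its output. Put $c=\eta_1T_1L$, which does not depend on $N$ or $T$.
\begin{itemize}
\item \textbf{IID case.} Here $T_s/k_s=T_1/k_1\le9cN$ and $S=\log(T/T_1+1)$. The total is $O(N\log T)$.
\item \textbf{Non-IID case.} Here $T_s/k_s^2=T_1/k_1^2\le14cN(1+4\zeta/\sigma^2)$ and $\sum_s\sqrt{T_s}\le4\sqrt T$. The total is $O(\sqrt{NT})$.
\end{itemize}
\end{remark}

\subsection{STL-SGD for Non-Convex Problems}
The algorithm $\text{STL-SGD}^{nc}$, with Option~1 and the choice $\gamma^{-1}=2\rho$ of \citet{shen}, sets
\[
x_{s+1}=\text{Local-SGD}\big(f+\rho\|\cdot-x_s\|^2,\;x_s,\eta_s,T_s,K_s\big).
\]
Each client adds the quadratic term to its own loss. Put $L_\gamma=L+2\rho$.

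\begin{theorem}\label{thm3}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $f$ be $\mu$-PL, with $0<\rho\le\mu/16$. Choose $\eta_1\le\frac1{6L_\gamma}$, $\eta_1T_1=\frac6\rho$ and $k_1=\bar k(\eta_1,L_\gamma)$. If $S\ge\log\frac{N\Delta_1}{\eta_1\sigma^2}+2$, then \eqref{main} holds.
\end{theorem}

\begin{remark}
The original statement requires $\eta_1\le\frac1{12L_\gamma}$. The counts in Remark~\ref{comm} apply with $L_\gamma$ in place of $L$.
\end{remark}

The last result describes what happens when only the average $f$ is assumed to be strongly or weakly convex. It is not used in the proofs of the theorems above.

\begin{proposition}\label{prop}
Suppose that Assumption~\ref{a3} is imposed on $f$ alone.
\begin{enumerate}
\item[(a)] Theorems~\ref{thm2} and~\ref{thm3} hold with the same parameters once the bound \eqref{main} is multiplied by a constant that depends only on $\kappa$. Here $\kappa=L/\mu$ and $\kappa=L_\gamma/\rho$, respectively.
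\item[(b)] In Theorem~\ref{thm2} no absolute constant suffices. In particular, the bound $9\eta_1\sigma^2/(2^SN)$ of \citet{shen} can fail.
\end{enumerate}
\end{proposition}

\section{Conclusion}
The $O(\frac1{NT})$ guarantees of STL-SGD follow from one inequality about a single local step. Weighting the consensus error by the time left until the next communication removes the need to estimate it over a round. The rates are those of \citet{shen}, and the contribution here is the proof. Their Theorem~4, which concerns a different schedule for general non-convex objectives, is not treated.

\appendix

\section{Proofs for the Preliminaries}\label{appA}
\subsection{One Basic Lemma}
A convex function $\phi$ with $L$-Lipschitz gradient satisfies two textbook inequalities \citep[Theorem~2.1.5]{nesterov}:
\begin{align}
\phi(u)&\le\phi(x)+\langle\nabla\phi(x),u-x\rangle+\tfrac L2\|u-x\|^2,\label{upper}\\
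\phi(u)&\ge\phi(x)+\langle\nabla\phi(x),u-x\rangle+\tfrac1{2L}\|\nabla\phi(u)-\nabla\phi(x)\|^2.\label{lower}
\end{align}
The first comes from integrating the gradient along a segment. For the second, $h=\phi-\langle\nabla\phi(x),\cdot\rangle$ is minimal at $x$, so \eqref{upper} gives $h(x)\le h(u-\frac1L\nabla h(u))\le h(u)-\frac1{2L}\|\nabla h(u)\|^2$.

\begin{lemma}\label{lem}
Define $\Phi_m(\bx)=\|\hat x-x^*\|^2+2m\eta L\,V(\bx)$. Let Assumptions~\ref{a1} and~\ref{a2} hold, let every $f_i$ be convex, and let $m\ge0$ be an integer with $(m+1)\eta L\le\frac14$. Then, for any fixed $\bx$, the local steps $y^i=x^i-\eta\nabla f(x^i,\xi^i)$ satisfy
\begin{equation}\label{step}
\E\,\Phi_m(\by)\le\Phi_{m+1}(\bx)-2\eta\big(f(\hat x)-f^*\big)+2\eta\varepsilon_m .
\end{equation}
\end{lemma}

\begin{proof}
Put $g^i=\nabla f_i(x^i)$ and $G=\frac1N\sum_i\|g^i-\nabla f_i(x^*)\|^2$. The vectors $\nabla f_i(x^*)$ have mean $0$ and mean square $\zeta$, so $\|\hat g\|^2\le G$ and $V(\bg)\le2G+2\zeta$.

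For $\phi=f_i$ and $x=x^i$, subtract \eqref{lower} at $u=x^*$ from \eqref{upper} at $u=\hat x$. Averaging over $i$ gives
\begin{equation}\label{three}
\langle\hat g,\hat x-x^*\rangle\ge f(\hat x)-f^*-\frac L2V(\bx)+\frac G{2L}.
\end{equation}
The clients' noises are centred and independent. Hence, by \eqref{three},
\begin{align}
\E\|\hat y-x^*\|^2&\le\|\hat x-x^*-\eta\hat g\|^2+\frac{\eta^2\sigma^2}N\notag\\
&\le\|\hat x-x^*\|^2-2\eta\big(f(\hat x)-f^*\big)+\eta LV(\bx)-\frac\eta L(1-\eta L)G+\frac{\eta^2\sigma^2}N.\label{mean}
\end{align}
For the variance we use $n\|a-b\|^2\le(n+1)\|a\|^2+n(n+1)\|b\|^2$, whose two sides differ by $\|a+nb\|^2$. With $n=2m$ we have $n(n+1)\le6m^2$, so
\begin{align}
2m\,\E V(\by)&\le2m\,V(\bx-\eta\bg)+2m\eta^2\sigma^2\notag\\
&\le(2m+1)V(\bx)+12m^2\eta^2(G+\zeta)+2m\eta^2\sigma^2.\label{var}
\end{align}
Add $\eta L$ times \eqref{var} to \eqref{mean}. The coefficient of $G$ is
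\[
\frac\eta L\big(12(m\eta L)^2+\eta L-1\big)\le\frac\eta L\Big(\frac34+\frac14-1\Big)=0,
\]
and the remaining terms are exactly those of \eqref{step}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}
\begin{proof}
Let $m_t=k-1-(t\bmod k)$ and $P_t=\E\,\Phi_{m_t+1}(\bx_t)$. If $m_t>0$, then $\bx_{t+1}=\by_t$ and $m_{t+1}+1=m_t$. If $m_t=0$, the models are averaged, so $\Phi_k(\bx_{t+1})=\|\hat y_t-x^*\|^2=\Phi_0(\by_t)$. In both cases $P_{t+1}=\E\,\Phi_{m_t}(\by_t)$. Lemma~\ref{lem}, applied conditionally on $\bx_t$, therefore gives
\begin{equation}\label{tele}
P_{t+1}\le P_t-2\eta\big(\E f(\hat x_t)-f^*\big)+2\eta\varepsilon_{k-1}.
\end{equation}
Sum over $0\le t<T$ and divide by $2\eta T$. Since $P_0=\|x_0-x^*\|^2$ and $P_T\ge0$, this proves \eqref{convex}.

The last assertion holds because an $L$-admissible pair satisfies, with $m=k-1\le\bar k(\eta,L)$,
\begin{equation}\label{budget}
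k\eta L\le\frac16,\qquad \eta^2L\,(m\sigma^2+12m^2\zeta)\le\frac{\eta\sigma^2}{2N}.
\end{equation}
The first bound is immediate from the definition. For the second, the IID case has $\zeta=0$ and $m\eta L\le\frac1{6N}$. In the Non-IID case the bracket is at most $3m^2(\sigma^2+4\zeta)\le\frac{\sigma^2}{2\eta LN}$.
\end{proof}

\section{Proof for Strongly Convex Problems}\label{appB}
\begin{proof}[Proof of Theorem~\ref{thm2}]
Halving $\eta$ multiplies $\bar k(\eta,L)$ by $2$ in the IID case and by at least $\sqrt2$ otherwise. So every $(\eta_s,K_s)$ is $L$-admissible. Apply Theorem~\ref{thm1} conditionally on $x_s$, and use $\eta_sT_s=6/\mu$ and $\frac\mu2\|x_s-x^*\|^2\le f(x_s)-f^*$. This gives
\begin{equation}\label{rec}
\Delta_{s+1}\le\frac{\Delta_s}6+\frac{\eta_s\sigma^2}N .
\end{equation}
Since $\eta_{S-j}=2^j\eta_S$, iteration yields
\[
\Delta_{S+1}\le\frac{\Delta_1}{6^S}+\frac{\eta_S\sigma^2}N\sum_{j\ge0}3^{-j}=\frac{\Delta_1}{6^S}+\frac{3\eta_1\sigma^2}{2^SN}.
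\]
The condition on $S$ says that $\Delta_1\le2^{S-2}\eta_1\sigma^2/N$. The first term is thus at most $\eta_1\sigma^2/(2^SN)$, and \eqref{main} follows.
\end{proof}

\section{Proofs for Non-Convex Problems}
\subsection{Proof of Theorem~\ref{thm3}}
We use one published fact, on which the original proof also relies. A $\mu$-PL function with Lipschitz gradient and a non-empty set of minimizers satisfies $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,\arg\min f)^2$ for all $x$ \citep[Theorem~2 and its proof]{karimi}.

\begin{proof}
Condition on $x_s$, and let $x^*$ be a minimizer of $f$ nearest to it. The functions $F_i=f_i+\rho\|\cdot-x_s\|^2$ are convex with $L_\gamma$-Lipschitz gradients, and their gradient noise is that of $f_i$. Let $p$ minimize their average $F$, and put $\delta=F(x^*)-F(p)\ge0$. From $F(p)\le F(x^*)$ and $f(p)\ge f^*$ we get $\|x_s-p\|\le\|x_s-x^*\|$.

Let $\zeta_F=V\big((\nabla F_i(p))_i\big)$ be the heterogeneity of $F$ at its optimum. The regularizer is common to all clients, so $V\big((\nabla F_i(x^*))_i\big)\le\zeta$. Averaging \eqref{lower} over the $F_i$, with $x=p$ and $u=x^*$, we obtain
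\begin{equation}\label{zetaF}
\zeta_F\le2\zeta+\frac2N\sum_i\|\nabla F_i(x^*)-\nabla F_i(p)\|^2\le2\zeta+4L_\gamma\delta .
\end{equation}
As before, $(\eta_s,K_s)$ is $L_\gamma$-admissible. Apply \eqref{convex} to $F$, then insert \eqref{zetaF} and \eqref{budget}:
\[
\E F(x_{s+1})\le F(p)+\frac\rho{12}\|x_s-x^*\|^2+\frac{\eta_s\sigma^2}N+24(K_s\eta_sL_\gamma)^2\delta .
\]
The last term is at most $\delta$, and $F(p)+\delta=f^*+\rho\|x_s-x^*\|^2$. Since $f\le F$,
\[
\E f(x_{s+1})-f^*\le\frac{13\rho}{12}\|x_s-x^*\|^2+\frac{\eta_s\sigma^2}N\le\frac{13\rho}{6\mu}\big(f(x_s)-f^*\big)+\frac{\eta_s\sigma^2}N .
\]
As $13\rho\le\mu$, taking expectations gives \eqref{rec}, and \eqref{main} follows as in Appendix~\ref{appB}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}
\begin{proof}[Proof of (a)]
Only the Non-IID case needs an argument. Consider first Theorem~\ref{thm2}. Lemma~\ref{lem} used smoothness and convexity only through \eqref{three}, so we find a substitute for that inequality.

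Write $r=\|\hat x-x^*\|^2$ and $V=V(\bx)$. Smoothness gives $G\le L^2(r+V)$ and $\|\hat g-\nabla f(\hat x)\|\le L\sqrt V$. For any $\Lambda\ge\frac32L$ we have
\[
L\sqrt{rV}\le\frac\Lambda4V+\frac{L^2}\Lambda r,\qquad \frac G{2\Lambda}\le\frac\Lambda4V+\frac{L^2}{2\Lambda}r .
\]
Put $\beta=\max\{0,\frac{3L^2}{2\Lambda}-\frac\mu2\}$. Strong convexity of $f$ now gives
\[
\langle\hat g,\hat x-x^*\rangle\ge f(\hat x)-f^*+\frac\mu2r-L\sqrt{rV}\ge f(\hat x)-f^*-\frac\Lambda2V+\frac G{2\Lambda}-\beta r .
\]
Suppose $k\eta\Lambda\le\frac14$, and replace $L$ by $\Lambda$ in $\Phi_m$ and $\varepsilon_m$. Since $r\le\Phi_{m+1}(\bx)$, inequality \eqref{tele} holds with $(1+2\eta\beta)P_t$ in place of $P_t$. Divide it by $(1+2\eta\beta)^{t+1}$ and sum. The objective gaps are non-negative, so \eqref{convex} holds with $\Lambda$ for $L$ and with its right side multiplied by $e^{2\beta\eta T}$.

The Non-IID schedule has $K_s\eta_sL\le\frac16\,2^{-(s-1)/2}$. Call stage $s$ \emph{late} if $2^{(s-1)/2}\ge3\kappa$. In a late stage take $\Lambda=3\kappa L$. Then $K_s\eta_s\Lambda\le\frac16$ and $\beta=0$, and \eqref{budget} gives
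\begin{equation}\label{rec2}
\Delta_{s+1}\le\frac{\Delta_s}6+\frac{3\kappa\eta_s\sigma^2}N .
\end{equation}
In any other stage take $\Lambda=\frac32L$. Then $K_s\eta_s\Lambda\le\frac14$ and $\beta\le L$, so \eqref{rec2} holds with its right side multiplied by $e^{12\kappa}$. There are at most $1+2\log(3\kappa)$ such stages. Iterating as in Appendix~\ref{appB} proves the claim.

For Theorem~\ref{thm3}, apply the same version of \eqref{convex} to $F$, which is $\rho$-strongly convex, with $(L_\gamma,\rho)$ in place of $(L,\mu)$. Replace \eqref{zetaF} by
\[
\zeta_F\le2\zeta+2L_\gamma^2\|x^*-p\|^2\le2\zeta+4\kappa L_\gamma\delta .
\]
In a late stage the resulting multiple of $\delta$ is at most $8(K_s\eta_s\Lambda)^2\delta\le\delta$, so the proof of Theorem~\ref{thm3} gives \eqref{rec2}. In the other stages use $\delta\le\rho\|x_s-x^*\|^2\le\frac18(f(x_s)-f^*)$. This gives \eqref{rec2} up to a factor depending only on $\kappa$, and we conclude in the same way.
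\end{proof}

\begin{proof}[Proof of (b)]
Take $d=1$, $N=2$ and $\mu=1/n$ for an integer $n\ge96$. Client $i$ has the loss $\frac12q_ix^2+\xi x$, where $\xi$ is a uniform random sign, $q_1=1$ and $q_2=2\mu-1$. Then $f(x)=\frac\mu2x^2$, $L=\sigma=1$ and $\zeta=0$.

Choose $x_1=1$ and $\eta_1=\frac1{48}$. The Non-IID parameters are $k_1=2$ and $T_1=288n$. The value $S=1$ is allowed, because $N\Delta_1/(\eta_1\sigma^2)=48/n\le\frac12$. Each round multiplies the expected averaged model by
\[
\lambda_n=\frac12\sum_{i=1}^2\Big(1-\frac{q_i}{48}\Big)^2,\qquad\text{and}\qquad\lim_{n\to\infty}\lambda_n=1+48^{-2}>1 .
\]
The output index equals $T_1-2$ with probability $1/T_1$. By Jensen's inequality,
\[
\E f(x_2)-f^*\ge\frac{\mu}{2T_1}\lambda_n^{T_1-2}=\frac{\lambda_n^{288n-2}}{576\,n^2}\longrightarrow\infty ,
\]
whereas $\eta_1\sigma^2/(2^SN)=\frac1{192}$ for every $n$.
\end{proof}

\end{document}
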